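# Rigidity of pseudonormality for nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In nonlinear programming, affine constraints are always pseudonormal. We ask which matrix constraints are pseudonormal in the spectral sense recently introduced by Santos, considering one semidefinite inequality or one matrix equality at a time. We prove that a pseudonormal inequality that violates Robinson's condition has a nonzero multiplier commuting with the whole linearized active constraint. Consequently, almost every congruence destroys its pseudonormality, provided the linearization has dimension at least two and contains a nonsingular matrix. We then list all pseudonormal affine constraints, assuming that the only linear identities among the relevant eigenvalues are identities between traces of diagonal blocks. The list is built from block scalars, full traceless blocks, and one exceptional two-parameter family of $3\times3$ pencils. With no assumption on identities, we also show that weak-nondegeneracy forces the linearized active constraint to be a direct sum of nondegenerate and exceptional blocks, and that weak-Robinson's condition is equivalent to Robinson's condition.

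**Key words:** Nonlinear Semidefinite Programming, Constraint Qualifications, Pseudonormality, Weak-nondegeneracy, Linear Matrix Inequalities

**AMS subject classifications:** 90C22, 90C30, 15A18.

## 1 Introduction

Constraint qualifications in nonlinear programming (NLP) have two classical sources: independence of gradients and linearity of the constraints. Pseudonormality, introduced by Bertsekas and Ozdaglar [7] as a strengthening of Hestenes' quasinormality [11], covers both. Versions for general geometric constraints were developed in [4, 6, 10], mainly as sufficient conditions for error bounds. In NLP, the error bound itself has since been identified with a relaxed form of quasinormality [3].

For nonlinear semidefinite programming (NSDP), Santos [15] proposed spectral versions of quasinormality and pseudonormality, in which the eigenvalues of a multiplier are paired with those of the constraint along converging eigenbases. Both conditions follow from Robinson's condition, and both yield error bounds and bounded dual sequences in augmented Lagrangian methods. Example 2 of [15] exhibits a nondiagonal linear matrix inequality that is pseudonormal without satisfying Robinson's condition. Its range consists of all traceless $2\times2$ matrices.

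This raises the question of how much of the affine class survives: *which affine matrix constraints are pseudonormal?* Not all of them can be, because linear matrix inequalities may fail to admit Lagrange multipliers; Pataki [14] characterized the systems with well-behaved duality. That property is invariant under congruence. We will see that pseudonormality is not, and that it is far more rigid.

The question leads to a second spectral condition, the weak-nondegeneracy of Andreani, Haeser, Mito, and Ramírez [1, 2]. It requires $r$ independent gradients, where nondegeneracy requires $r(r+1)/2$, and it holds for diagonal constraints with independent active gradients. To our knowledge, the linearizations that it allows have not been determined. A related condition is the strong spectral property of inverse eigenvalue theory [5], and Lin, Oblak, and Šmigoc [13] studied graphs all of whose matrices have that property. Here the linear space of matrices is arbitrary, and only selected eigenbases are tested.

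**Main Contributions.**

- For a continuously differentiable inequality, pseudonormality forces a multiplier of maximal rank to commute with the linearized active constraint (Theorem 1). If that linearization is irreducible and Robinson's condition fails, it must be traceless.

- If Robinson's condition fails, and the linearization has dimension at least two and contains a nonsingular matrix, then pseudonormality fails after almost every congruence (Theorem 2).

- We classify the linear spaces of symmetric matrices on which the eigenvalues can be moved independently and uniformly, in the sense of Definition 4. They are the direct sums of full blocks and exceptional $3\times3$ blocks (Theorem 3).

- We list the pseudonormal affine equalities and inequalities with no hidden eigenvalue identity (Theorem 4). This assumption is automatic in the diagonal case, and an example shows that it cannot be removed.

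- We determine the linearizations compatible with weak-nondegeneracy (Theorem 5), and prove that weak-Robinson's condition equals Robinson's condition (Theorem 6).

Section 2 fixes the notation. Section 3 studies pseudonormal inequalities, and Section 4 proves the classification. Sections 5 and 6 apply it to affine constraints and to the conditions of [1]. Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

For a Euclidean space $V$, let $\mathbb S(V)$ be the space of symmetric operators on $V$, with the trace inner product, and let $\mathbb S^m=\mathbb S(\mathbb R^m)$. The vector $\lambda(X)$ lists the eigenvalues of $X$ in nondecreasing order. A *frame* is an ordered orthonormal basis. We say that $A$ is a *function of* $X$ if $A$ acts as a scalar on each eigenspace of $X$.

For a subspace $E\subset V$, the compression of $X$ to $E$ is $X|_E\in\mathbb S(E)$, and elements of $\mathbb S(E)$ are extended by zero when needed. For a linear space $L\subset\mathbb S(V)$, we write $L|_E=\{X|_E:X\in L\}$. We call $L$ *irreducible* if its elements have no common invariant subspace other than $0$ and $V$.

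We use Fan's inequality
$$\langle X,Y\rangle\le\lambda(X)^\top\lambda(Y),\qquad\text{equivalently}\qquad \|X-Y\|\ge\|\lambda(X)-\lambda(Y)\|,$$
in which equality forces $X$ and $Y$ to commute [16]. We also use the following standard perturbation result.

**Lemma 1** (see [12, Chapter II]). *Let $E$ be the eigenspace of $X$ for an eigenvalue $\mu$, with frame $Q_0$. For $W$ near $X$, the spectral subspace of $W$ for the eigenvalues near $\mu$ has a frame $Q(W)$, analytic in $W$, such that $Q(X)=Q_0$ and*
$$Q(W)^\top WQ(W)=\mu I+Q_0^\top(W-X)Q_0+O(\|W-X\|^2).\tag{1}$$
*In particular, let $W(t)=X+tY+o(t)$ as $t\downarrow0$. The eigenvalues of $W(t)$ near $\mu$ are $\mu+t\lambda_i(Y|_E)+o(t)$. Every limit of eigenframes of $W(t)$ diagonalizes $X$ and contains an eigenframe of $Y|_E$.*

Given a nondecreasing vector $\omega$, we call $X$ *$\omega$-separated* if $\lambda_i(X)<\lambda_{i+1}(X)$ whenever $\omega_i<\omega_{i+1}$. On the open set of such matrices, define
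$$\omega[X]:=\sum_i\omega_iu_iu_i^\top,$$
where $(u_i)$ is an eigenframe ordered as $\lambda(X)$. This is a function of $X$, and it depends continuously on $X$.

Suppose in Lemma 1 that $X\preceq0$, $E=\ker X$, $\omega\ge0$, and $Y|_E$ is $\omega$-separated. After padding $\omega$ with leading zeros, $W(t)$ is $\omega$-separated for small $t>0$, and
$$\omega[W(t)]\to\omega[Y|_E].\tag{2}$$

### 2.2 Constraint qualifications

Let $G\colon\mathbb R^n\to\mathbb S^m$ be continuously differentiable. We consider either the inequality $G(x)\preceq0$ or the equality $G(x)=0$, at a feasible point $\bar x$. Put
$$K:=\ker G(\bar x),\qquad L:=\{(DG(\bar x)d)|_K:d\in\mathbb R^n\}.$$
We call $L$ the *linearization*. For the equality, $K=\mathbb R^m$.

For the inequality, a *multiplier* is an $\Omega\in\mathbb S(K)$ with $\Omega\succeq0$ and $\Omega\perp L$. Robinson's condition says that $L$ contains a negative definite element of $\mathbb S(K)$, or equivalently that $0$ is the only multiplier. Nondegeneracy says that $L=\mathbb S(K)$; see [8].

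**Definition 1** ([15, Definition 6]). A *violation* consists of a matrix $\Omega$ with $DG(\bar x)^*\Omega=0$, required to be positive semidefinite for the inequality, and sequences $x^k\to\bar x$ and $\Omega_k\to\Omega$ such that
$$\lambda(\Omega_k)=\lambda(\Omega),\qquad \Omega_kG(x^k)=G(x^k)\Omega_k,\qquad\langle\Omega_k,G(x^k)\rangle>0 .$$
The constraint is *pseudonormal* at $\bar x$ if there is no violation.

*Remark* 1. The formulation in [15] uses eigenframes $U_k\to U$ of $G(x^k)$ and $\Omega$. It gives ours with $\Omega_k=U_kU^\top\Omega UU_k^\top$. Conversely, one diagonalizes $\Omega_k$ and $G(x^k)$ simultaneously and passes to a subsequence.

**Definition 2** ([1, Definition 3.2]). Let $r=\dim K$. The inequality satisfies *weak-nondegeneracy* at $\bar x$ if, for every sequence $x^k\to\bar x$, one can choose orthonormal eigenvectors for the $r$ largest eigenvalues of $G(x^k)$, and a limit point $(e_1,\dots,e_r)$ of these, such that the vectors $DG(\bar x)^*(e_ie_i^\top)$ are linearly independent. *Weak-Robinson's condition* asks for positive linear independence instead.

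## 3 Pseudonormality in the absence of Robinson's condition

We first transfer pseudonormality to the linearization.

**Definition 3.** An *obstruction* for a linear space $L$ consists of sequences $X_k\in L$ and $\Lambda_k\to\Lambda\in L^\perp$ such that $\Lambda_k$ is a function of $X_k$, the vectors $\lambda(\Lambda_k)$ range over a finite set, and $\langle\Lambda_k,X_k\rangle\ne0$. It is *positive* if $\Lambda_k\succeq0$ for all $k$.

**Lemma 2.** *The linearization of a pseudonormal equality has no obstruction. The linearization of a pseudonormal inequality has no positive obstruction.*

*Proof.* Given an obstruction, we may change the signs of the $X_k$ and pass to a subsequence so that $\langle\Lambda_k,X_k\rangle>0$ and $\lambda(\Lambda_k)=\lambda(\Lambda)$. Write $X_k=(DG(\bar x)d_k)|_K$.

Fix $k$, and take eigenframes of $G(\bar x+td_k)$ that converge along some sequence $t\downarrow0$. By Lemma 1, their limit diagonalizes $\Lambda_k$. Let $\Lambda_{k,t}$ be the matrix with the same diagonal form in the moving frame. Then $\Lambda_{k,t}\to\Lambda_k$ and
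$$\langle\Lambda_{k,t},G(\bar x+td_k)\rangle=t\langle\Lambda_k,X_k\rangle+o(t).$$
Choosing $t=t_k$ small enough gives a violation. □

The next lemma holds for any linear space. Its proof combines facial reduction [9] with the classical exponential proof of theorems of the alternative. The property that matters below is (c).

**Lemma 3.** *For every linear space $L\subset\mathbb S(K)$, there are a subspace $K_0\subset K$ and elements $X^*\in L|_{K_0}$ and $Z\in L$ with the following properties. Let $\Omega$ equal $e^{X^*}$ on $K_0$ and zero on $K\ominus K_0$, and let $\omega=\lambda(\Omega)$. Then:*

*(a) $\Omega\perp L$;*

*(b) $Z|_{K_0}=0$ and $Z|_{K\ominus K_0}\prec0$;*

*(c) $\omega[X_k]\to\Omega$ for some $\omega$-separated matrices $X_k\in L$.*

*Proof.* We use induction on $\dim K$, the case $K=0$ being vacuous.

If $L$ contains no nonzero negative semidefinite matrix, then $\operatorname{tr}e^X$ is coercive on $L$. A minimizer $X^*$ satisfies $e^{X^*}\perp L$. Take $K_0=K$, $Z=0$, and $X_k=X^*$.

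Otherwise, let $0\ne Z_1\in L$ be negative semidefinite, and apply the induction hypothesis to $L|_{\ker Z_1}$. Keep the resulting $K_0$ and $X^*$, so that (a) holds. Lift the matrices in (b) and (c) to elements $Z'$ and $Y_k$ of $L$. Then $Z=Z'+sZ_1$ satisfies (b) for large $s$. By (2), $X_k=Z_1+t_kY_k$ satisfies (c) for small enough $t_k>0$. □

When $L$ is the linearization of an inequality, one more application of (2) gives points
$$x^k\to\bar x\quad\text{with } G(x^k)\ \omega\text{-separated and }\ \omega[G(x^k)]\to\Omega.\tag{3}$$

**Theorem 1.** *Suppose that $G(x)\preceq0$ is pseudonormal at $\bar x$, and let $\Omega$, $K_0$, $Z$ be given by Lemma 3. Then:*

*(a) $\Omega$ commutes with every element of $L$, and it has maximal rank among the multipliers;*

*(b) $L|_{K_0}$ has no obstruction;*

*(c) if $G$ is affine, then $\Omega$ commutes with $G(x)$ for every $x$, and $K_0$ is the common kernel of the matrices $G(x)$ with $x$ feasible.*

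*Proof.* (a) Suppose that the elements of $L$ commuting with $\Omega$ form a proper subspace. Move each $X_k$ of Lemma 3(c) slightly off that subspace. Fan's inequality is then strict:
$$\langle\omega[X_k],X_k\rangle=\lambda(\Omega)^\top\lambda(X_k)>\langle\Omega,X_k\rangle=0.$$
This is a positive obstruction, contrary to Lemma 2. Hence $\Omega$ commutes with $L$, and its range $K_0$ is invariant. It follows that $Z\preceq0$ and $\ker Z=K_0$. Every multiplier is orthogonal to $Z$, so its range lies in $K_0$.

(b) Let $(X_k,\Lambda_k)$ be an obstruction for $L|_{K_0}$. By (a), $X^*$ commutes with $X_k$. Replace $X_k$ by $X_k+\varepsilon_kX^*$, with $\varepsilon_k>0$ so small that $\langle\Lambda_k,X_k\rangle$ remains nonzero and the new eigenspaces are the joint eigenspaces of $X_k$ and $X^*$. Now both $\Lambda_k$ and $\Omega|_{K_0}$ are functions of $X_k$.

For a fixed large $s$, the matrices $\Lambda_k+s\Omega$ are positive semidefinite and have finitely many possible spectra. Lift $X_k$ to $L$, and add a multiple of $Z$ so large that its spectra on $K_0$ and on $K\ominus K_0$ are disjoint. These lifts, with the matrices $\Lambda_k+s\Omega$, form a positive obstruction for $L$. This contradicts Lemma 2.

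(c) Here $\langle\Omega,G(x)\rangle=0$ for all $x$. If the points where $G(x)$ commutes with $\Omega$ formed a proper affine subspace, we could move the points in (3) slightly off it. Fan's inequality would then give a violation, as in (a).

Next, write $Z=(DG(\bar x)d)|_K$. For small $t>0$, the matrix $G(\bar x+td)$ vanishes on $K_0$ and is negative definite on $K_0^\perp$. Finally, every feasible $G(x)$ is orthogonal to $\Omega$, and therefore vanishes on $K_0$. □

**Corollary 1.** *If $G(x)\preceq0$ is pseudonormal at $\bar x$ and $L$ is irreducible, then either Robinson's condition holds or every element of $L$ is traceless.*

*Proof.* If Robinson's condition fails, then $\Omega\neq0$ by Lemma 3(b). The eigenspaces of $\Omega$ are invariant under $L$, so $\Omega$ is a positive multiple of the identity of $K$. □

Replacing $G$ by $P^\top GP$, with $P$ invertible, preserves the feasible set, Robinson's condition, and error bounds. It does not preserve pseudonormality.

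**Theorem 2.** *Suppose that $G(x)\preceq0$ violates Robinson's condition at $\bar x$, that $\dim L\ge2$, and that $L$ contains a nonsingular element of $\mathbb S(K)$. Then, for almost every invertible $P$, the constraint $P^\top G(x)P\preceq0$ is not pseudonormal at $\bar x$.*

*Proof.* Fix a frame $E$ of $K$, identify $L$ with a subspace of $\mathbb S^r$, and put $S=E^\top P^{-\top}P^{-1}E$. In the frame $P^{-1}ES^{-1/2}$, the new linearization is $S^{-1/2}LS^{-1/2}$.

By Theorem 1, pseudonormality requires a nonzero symmetric matrix that is orthogonal to this space and commutes with it. Writing that matrix as $S^{1/2}WS^{1/2}$, we obtain a nonzero solution $W\in\mathbb S^r$ of
$$W\perp L,\qquad SWX=XWS\quad\text{for all }X\in L.$$
This linear system has coefficients rational in $P$, and every $S\succ0$ arises from some $P$. It therefore suffices to find one $S\succ0$ for which the only solution is zero. Equivalently, we need one basis of $K$ in which no nonzero symmetric matrix is orthogonal to, and commutes with, all the Gram matrices of elements of $L$.

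Let $A\in L$ be nonsingular, and let $B\in L$ not be a multiple of $A$. Choose $v_1$ with $v_1^\top Av_1\ne0$ and $Bv_1\notin\mathbb RAv_1$. On the $A$-orthogonal complement of $v_1$, we have $v_1^\top Bv=w^\top Av$ for some nonzero $w$ in that complement.

This complement has an $A$-orthogonal basis $v_2,\dots,v_r$ with $w^\top Av_j\ne0$ for all $j$. Indeed, while the dimension exceeds one, choose a vector that is nonisotropic, not $A$-orthogonal to $w$, and not parallel to $w$. Then pass to its $A$-orthogonal complement, where the projection of $w$ is still nonzero.

Rescale the $v_j$ so that the numbers $v_j^\top Av_j$ are distinct and have nonzero sum. In this basis, a matrix that commutes with $A$ is diagonal. If it also commutes with $B$, it is scalar. If it is also orthogonal to $A$, it is zero. □

**Example 1.** The linear system $\operatorname{diag}(x_1,-x_1,x_2,-x_2)\preceq0$ is pseudonormal at the origin, by Theorem 4 below. By Theorem 2, almost none of its congruent copies is.

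## 4 Spectrally regular spaces

This section contains the classification on which Theorems 4 and 5 rest.

**Definition 4.** A linear space $L\subset\mathbb S(V)$ is *spectrally regular*, or simply *regular*, if there is a compact set $\mathcal U$ of frames of $V$ such that:

(i) every element of $L$ is diagonal in some frame of $\mathcal U$;

(ii) no nonzero element of $L^\perp$ is diagonal in a frame of $\mathcal U$.

Condition (ii) means that, in each frame of $\mathcal U$, the elements of $L$ realize every diagonal. By compactness, they do so with a norm bound that is uniform over $\mathcal U$.

**Definition 5.** A *basic block* is either a *full* block $\mathbb S(V)$ or an *exceptional* block. The latter is a space that, in some frame, has the form
$$\operatorname{span}\{I,\ e_1e_1^\top,\ B\},\qquad B=\begin{pmatrix}0&p&q\\p&1&0\\q&0&-1\end{pmatrix},\tag{4}$$
where
$$9(p^2-q^2)^2<8(p^2+q^2+1)(p^2+q^2-2).\tag{5}$$

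Inequality (5) forces $pq\ne0$.

**Theorem 3.** *A linear space $L\subset\mathbb S(V)$ is spectrally regular if and only if $L=\mathcal B_1\oplus\dots\oplus\mathcal B_s$, where $V=V_1\oplus\dots\oplus V_s$ is an orthogonal decomposition and each $\mathcal B_j\subset\mathbb S(V_j)$ is a basic block.*

The proof uses three lemmas.

**Lemma 4.** *Let $pq\ne0$. The space (4) is regular if and only if (5) holds. Its elements with a multiple eigenvalue are exactly those of $\operatorname{span}\{I,e_1e_1^\top\}$. Its determinant is an irreducible polynomial.*

*Proof.* The matrix $X_t=B+te_1e_1^\top$ has no eigenvector orthogonal to $e_1$. Thus it has simple spectrum, which proves the second claim. The matrices that are diagonal in its eigenframe are spanned by $I,X_t,X_t^2$.

Put $\sigma=p^2+q^2$ and $\delta=p^2-q^2$. The inner products of $I,X_t,X_t^2$ with $I-e_1e_1^\top$, $B$, $e_1e_1^\top$ have determinant
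$$\det\begin{pmatrix}2&0&1\\0&2+2\sigma&t\\2+\sigma&2t\sigma+3\delta&t^2+\sigma\end{pmatrix}=2\big(2t^2-3\delta t+(\sigma+1)(\sigma-2)\big).$$
Regularity requires this polynomial to have no real root, which is (5).

Conversely, assume (5). Let $\mathcal U$ consist of all eigenframes of the $X_t$ and all signed permutations of the standard frame. This set is compact, by Lemma 1 applied to $\pm e_1e_1^\top+B/|t|$ as $t\to\pm\infty$. It satisfies (i) and (ii).

Finally,
$$\det(ae_1e_1^\top+cI+yB)=(a+c)(c^2-y^2)-y^2\big(p^2(c-y)+q^2(c+y)\big).$$
This has degree one in $a$, with coprime coefficients, so it is irreducible. □

The generic symmetric determinant is also irreducible, and every basic block contains $I$. By Gauss's lemma, the characteristic polynomial of a basic block is therefore irreducible over the field of rational functions on the block. In particular, basic blocks are irreducible spaces.

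**Lemma 5.** *Let $L$ be regular.*

*(a) Every spectrum is attained in $L$. In particular, $L$ contains $I$ and orthogonal projectors of every rank, and matrices with simple spectrum are dense in $L$.*

*(b) If $E$ is invariant under $L$, then $L=L|_E\oplus L|_{E^\perp}$, and both summands are regular.*

*(c) Let $X\in L$ have eigenspaces $E_1,\dots,E_l$. Then each $L|_{E_i}$ is regular, and the map $Y\mapsto\bigoplus_iY|_{E_i}$ sends $L$ onto $\bigoplus_iL|_{E_i}$.*

*Proof.* (a) Given a nondecreasing $\mu$, let $X$ minimize the coercive function $\|\lambda(X)-\mu\|$ on $L$. Take a frame of $\mathcal U$ that diagonalizes $X$. Let $M$ be diagonal in this frame, with entries $\mu$ ordered like those of $X$. For all $Y\in L$,
$$\|Y-M\|\ge\|\lambda(Y)-\mu\|\ge\|\lambda(X)-\mu\|=\|X-M\|.$$
Thus $X-M\perp L$, and (ii) gives $X=M$. Density follows because the discriminant is a nonzero polynomial on $L$.

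(b) Replace $\mathcal U$ by the closure of the set of its frames that diagonalize an element of $L$ with simple spectrum. By (a), condition (i) still holds. Now every vector of every frame lies in $E$ or in $E^\perp$.

Let $P$ be the orthogonal projector onto $E$, and $\Pi$ the orthogonal projection onto $L$. The operator $X\mapsto\Pi(PXP)$ is self-adjoint on $L$. Let $X$ be an eigenvector with eigenvalue $\theta$. Then $PXP-\theta X$ is orthogonal to $L$ and diagonal in a frame of $\mathcal U$, so $PXP=\theta X\in L$.

These eigenvectors span $L$, so $L$ splits. Restricting the frames to $E$ and to $E^\perp$ proves regularity of the summands.

(c) Let $L_X$ be the image of the map, and $\mathcal U_X$ the set of frames in $\mathcal U$ that diagonalize $X$. A limit of frames in $\mathcal U$ diagonalizing $X+tY$, as $t\downarrow0$, lies in $\mathcal U_X$ and diagonalizes $\bigoplus_iY|_{E_i}$. A matrix that is diagonal in a frame of $\mathcal U_X$ is block diagonal, so it is orthogonal to $L_X$ only if it is orthogonal to $L$. Hence $L_X$ is regular, and (b) applies. □

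Double eigenvalues normally occur in codimension two. The next lemma shows that, in a regular space, a double eigenvalue that is not transversal persists along a hypersurface. Under a cyclicity assumption, the corresponding eigenspaces must then be orthogonal to a given rank-one element.

**Lemma 6.** *Let $L$ be regular and $uu^\top\in L$, with $\|u\|=1$. Assume that some element of $L$ has no eigenvector orthogonal to $u$. Let $X,Y\in L$, let $E$ be an eigenspace of $X$, and let $F$ be a two-dimensional eigenspace of $Y|_E$ with $L|_F\ne\mathbb S(F)$.*

*Then there are $t_k\downarrow0$, elements $Y_k\to Y$ of $L$, and two-dimensional eigenspaces $F_k\to F$ of $X+t_kY_k$ such that*
$$F_k\perp u\qquad\text{and}\qquad L|_{F_k}\ne\mathbb S(F_k).$$

*Proof.* By two applications of Lemma 5(c), $L|_F$ is regular. By Lemma 5(a), it is therefore the space of matrices that are diagonal in some frame $(f_1,f_2)$ of $F$.

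Let $\mu$ be the eigenvalue of $X$ on $E$. For $(t,Y')$ near $(0,Y)$, formula (1) reduces $X+tY'$ to $\mu I+tA(t,Y')$, where $A$ is analytic and $A(0,Y')=Y'|_E$. Apply Lemma 1 again, to $Y|_E$ and $F$. We obtain an analytic orthonormal pair $Q(t,Y')$, with $Q(0,Y)=(f_1,f_2)$, that spans an invariant subspace of $X+tY'$. On it, $X+tY'$ acts as
$$(\mu+t\tau)I+t\begin{pmatrix}\alpha&\beta\\\beta&-\alpha\end{pmatrix},$$
where $\tau,\alpha,\beta$ are analytic in $(t,Y')$. For $t>0$, these two eigenvalues differ from all the others. At $(0,Y)$ we have $\alpha=\beta=0$, and the derivative of $\alpha$ in $Y'$ is the nonzero functional $D\mapsto(f_1^\top Df_1-f_2^\top Df_2)/2$ on $L$.

We claim that $\alpha=0$ implies $\beta=0$ near $(0,Y)$ when $t>0$. Otherwise, along a sequence tending to $(0,Y)$, the vectors $Q(1,\pm1)^\top/\sqrt2$ are eigenvectors for simple eigenvalues. By (i) and compactness, a frame of $\mathcal U$ contains $(f_1\pm f_2)/\sqrt2$, up to signs. The matrix $f_1f_2^\top+f_2f_1^\top\in L^\perp$ is diagonal in that frame, contradicting (ii).

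By the implicit function theorem, for small $t>0$ the set
$$M_t=\{X+tY':Y'\in L\text{ near }Y,\ \alpha(t,Y')=0\}$$
is a smooth hypersurface of $L$. It contains a point $X+tY_t$, with $Y_t\to Y$ as $t\downarrow0$. By the claim, every $W\in M_t$ has the range $F_W$ of $Q$ as a two-dimensional eigenspace. By (1), every tangent vector to $M_t$ at $W$ compresses to a scalar on $F_W$. Hence $\dim L|_{F_W}\le2$.

The polynomial $\Delta(W)=\det[u,Wu,\dots,W^{\dim V-1}u]$ vanishes exactly when $W$ has an eigenvector orthogonal to $u$. By assumption, it is nonzero on $L$. It vanishes on $M_t+\mathbb Ruu^\top$, because $F_W\cap u^\perp\ne0$. That set therefore has empty interior, so $uu^\top$ is tangent to $M_t$ at every point.

Thus $(uu^\top)|_{F_W}$ is scalar. Its rank is at most one, so it is zero, and $F_W\perp u$. □

*Proof of Theorem 3.* Basic blocks are regular, and concatenating frames shows that direct sums of regular spaces are regular.

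For the converse, we use induction on $m=\dim V$. By Lemma 5(b), we may assume that $L$ is irreducible and $m\ge2$. Choose a unit vector $u$ with $uu^\top\in L$. By Lemma 5(c) and induction,
$$L':=L|_{u^\perp}=\mathcal B_1\oplus\dots\oplus\mathcal B_s\quad\text{on}\quad V_1\oplus\dots\oplus V_s .$$
For $Y\in L$, let $C_j(Y)=Y|_{V_j}$, and let $b_j(Y)$ be the projection of $Yu$ onto $V_j$. No $b_j$ vanishes identically, since otherwise $V_j$ would be invariant under $L$.

*Step 1: Lemma 6 applies.* The characteristic polynomial of $C_j$ is irreducible over the field of rational functions on $L$. Over that field, the nonzero vector $b_j$ is therefore cyclic for $C_j$. So, for generic $Y$, the matrix $Y|_{u^\perp}$ has simple spectrum and none of its eigenvectors is orthogonal to $Yu$. Such a $Y$ has no eigenvector in $u^\perp$.

Apply Lemma 6 with $X=uu^\top$. Since $F_k\perp u$, the matrix $Y_k$ acts as a scalar on $F_k$. Passing to the limit gives:

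(∗) If $Y\in L$, and $F$ is a two-dimensional eigenspace of $Y|_{u^\perp}$ with $L|_F\ne\mathbb S(F)$, then $F$ is invariant under $Y$.

*Step 2: $L'$ has at least two blocks.* If $m=3$, then $L'$ consists of the diagonal $2\times2$ matrices. By (∗), the elements of $L$ whose compression to $u^\perp$ is scalar form $\operatorname{span}\{I,uu^\top\}$. Hence $L$ has the form (4), with $pq\ne0$ by irreducibility. By Lemma 4, $L$ is exceptional.

If $m\ge4$, let $V_1$ have the smallest dimension. Then $\mathcal R=\mathcal B_2\oplus\dots\oplus\mathcal B_s$ acts on a space of dimension at least two.

The elements of corank one affinely span $\mathcal R$. Indeed, they are stable under nonzero scalings, so their affine hull is their linear span. If $D\in\mathcal R$ has simple spectrum, this span contains $D-\mu I$ for two different values of $\mu$, and hence contains $D$. Such $D$ are dense.

Fix $C\in\mathcal B_1$ with one-dimensional kernel $\mathbb Rv$. The affine space $\mathcal A=\{Y\in L:C_1(Y)=C\}$ projects onto $\mathcal R$. By (∗), $v^\top b_1(Y)=0$ whenever $Y\in\mathcal A$ projects to an element of corank one. Therefore $v^\top b_1=0$ on all of $\mathcal A$.

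Now let $C_1(Y)$ have simple spectrum. Applying this conclusion to $Y-\mu I$, for each eigenvalue $\mu$ of $C_1(Y)$, gives $b_1(Y)=0$. By density, $b_1$ vanishes identically, a contradiction.

*Step 3: $L'=\mathbb S(u^\perp)$.* We claim that $L|_E=\mathbb S(E)$ for every eigenspace $E$ of a nonscalar $X\in L$. Otherwise, by induction, $L|_E$ is exceptional or has at least two blocks. In either case, some $Y|_E$ has a two-dimensional eigenspace $F$ with $L|_F\neq\mathbb S(F)$. In the first case take $Y|_E=e_1e_1^\top$. In the second, take blocks with simple spectra that are disjoint except for one eigenvalue shared by two blocks. Lemma 6 then gives $F_k\subset u^\perp$ with $L|_{F_k}\ne\mathbb S(F_k)$, which is impossible because $L'$ is full.

The claim and Lemma 5(c) show that

(∗∗) no nonzero element of $L^\perp$ commutes with a nonscalar element of $L$.

Let $\Lambda$ minimize $\|\lambda(\Lambda)-(0,\dots,0,1)\|$ over $L^\perp+\mathbb RI$, and let $w$ be any unit eigenvector for its largest eigenvalue. As in Lemma 5(a), $\Lambda-ww^\top$ is orthogonal to $L^\perp+\mathbb RI$. It is thus a traceless element of $L$, and it commutes with $\Lambda$.

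If $\Lambda$ is scalar, then $w$ is arbitrary and $ww^\top\in L$, so $L=\mathbb S(V)$.

Otherwise, the traceless part of $\Lambda$ is a nonzero element of $L^\perp$, and (∗∗) gives $\Lambda=ww^\top$. By (∗∗) again, $w$ is an eigenvector of no nonscalar element of $L$. So the map sending $Y\in L$ to the projection of $Yw$ onto $w^\perp$ has kernel $\mathbb RI$, and $\dim L\le m$. On the other hand, $\dim L\ge1+m(m-1)/2$. This forces $m=2$ and $L=\operatorname{span}\{I,uu^\top\}$, which is reducible, a contradiction.

*Step 4: the remaining case.* We may now assume that $m=4$ and that $L|_{u^\perp}$ is exceptional for every unit $u$ with $uu^\top\in L$. Fix such a $u$, and let $vv^\top$ be the rank-one projector in $L'$. Put $N=\operatorname{span}\{u,v\}$ and $F=N^\perp$.

Since $\dim L|_F=2$, the set $L_1=\{Y\in L:Y|_F\text{ is scalar}\}$ is a hyperplane of $L$. For $Y\in L_1$ we have $Y|_{u^\perp}\in\operatorname{span}\{I,vv^\top\}$. By (∗) and density, $F$ is invariant under $L_1$. Hence $L_1=\mathbb RI\oplus(L\cap\mathbb S(N))$. As $\dim L\ge4$, either $\dim L=4$ or $\mathbb S(N)\subset L$.

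If $\dim L=4$, take a rank-two projector $P\in L$, with eigenspaces $E_1,E_2$. By Lemma 5, each $L|_{E_i}$ has dimension at least two, and these dimensions sum to at most four. So both equal two. Lemma 6, with $X=0$ and $Y=P$, gives $u\perp E_1$ and $u\perp E_2$, which is impossible.

If $\mathbb S(N)\subset L$, write $L=\mathbb RI+\mathbb S(N)+\mathbb RW$, and let $f$ be an eigenvector of $W|_F$. Then $Wf\in\mathbb Rf+\mathbb Ru'$ for some unit $u'\in N$. We have $u'u'^\top\in L$, and $f$ is a common eigenvector of $L|_{u'^\perp}$. That space is therefore not exceptional, a contradiction. □

## 5 Pseudonormality of affine constraints

In NLP, pseudonormality tolerates linear identities among the constraint functions. The corresponding objects here are linear identities among eigenvalues.

**Definition 6.** Let $V=\bigoplus_jV_j$ be an orthogonal decomposition into subspaces invariant under $L$, and let $\tilde\lambda(X)$ be the concatenation of the vectors $\lambda(X|_{V_j})$. An *identity* is a vector $\omega$ such that $\omega^\top\tilde\lambda(X)=0$ on a nonempty open subset of $L$. We say that $L$ has *no hidden identity* if, for some such decomposition, every identity is constant on each block.

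*Remark* 2. The definition says that all identities are relations among block traces. It holds for every space of diagonal matrices.

It also holds, with a single block, when the characteristic polynomial of $L$ has doubly transitive Galois group. Indeed, the linear relations among the roots form an invariant subspace of the permutation representation, which is the sum of two inequivalent irreducible parts. The relations cannot include the sum-zero part, because the roots are distinct.

**Definition 7.** A space is *standard* if it equals
$$\mathcal Z\oplus\mathcal B_1^0\oplus\dots\oplus\mathcal B_s^0,$$
where $V=\bigoplus_jV_j$ is an orthogonal decomposition, $\mathcal B_j^0$ is the traceless part of a basic block $\mathcal B_j$ on $V_j$, and $\mathcal Z$ is any linear space of matrices that act as scalars on each $V_j$.

When all blocks have size one, the standard spaces are exactly the spaces of diagonal matrices.

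**Proposition 1.** *A space $L$ with no hidden identity and no obstruction is standard.*

*Proof.* Use the decomposition of Definition 6. Let $\mathcal Z_1$ be the space of all its block scalars, and put $\hat L=L+\mathcal Z_1$.

Let $O\subset L$ be the open dense set where the number of distinct eigenvalues is maximal. If two entries of $\tilde\lambda$ agree at a point of $O$, they agree nearby, which gives an identity. They must therefore be blocks of size one that carry the same linear function. Call such blocks *twins*.

Let $\mathcal U$ be the closure of the set of frames obtained by concatenating ordered eigenframes of the blocks of some $X\in O$. Every element of $\hat L$ is diagonal in some frame of $\mathcal U$.

We claim that if $\Lambda\perp L$ is diagonal in $U\in\mathcal U$, then $\Lambda\in\mathcal Z_1$. Let $\omega$ be its diagonal. Averaging $\omega$ over each class of twins changes $\Lambda$ by an element of $\mathcal Z_1\cap L^\perp$, so we may assume that $\omega$ agrees on twins.

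Take frames $U_k\to U$ associated with matrices $X_k\in O$. Then $\Lambda_k=U_k\operatorname{diag}(\omega)U_k^\top$ is a function of $X_k$. If $\omega$ were not an identity, we could move $X_k$ and $U_k$ slightly so that $\langle\Lambda_k,X_k\rangle=\omega^\top\tilde\lambda(X_k)\ne0$. That would be an obstruction. Hence $\omega$ is an identity, and the claim follows.

The claim shows that $\hat L$ is regular and that $\hat L\ominus L\subset\mathcal Z_1$. By Theorem 3, $\hat L$ is a direct sum of basic blocks. The elements of $\mathcal Z_1$ lie in $\hat L$ and commute with it, so they are scalar on each of these irreducible blocks. Thus $L$ is the orthogonal complement in $\hat L$ of a space of block scalars, and it is standard. □

**Theorem 4.** *Let $G$ be affine, and let $\bar x$ be feasible.*

*(a) Suppose that $L$ has no hidden identity. The equality $G(x)=0$ is pseudonormal at $\bar x$ if and only if $L$ is standard.*

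*(b) For the inequality $G(x)\preceq0$, let $K_0$ be the common kernel of the feasible matrices $G(x)$, and put $L_0=\{G(x)|_{K_0}:x\in\mathbb R^n\}$. Suppose that $L_0$ has no hidden identity. The inequality is pseudonormal at $\bar x$ if and only if $K_0$ is invariant under every $G(x)$ and $L_0$ is standard.*

*The "if" statements hold without the assumption on identities.*

*Proof.* Necessity follows from Proposition 1, together with Lemma 2 in case (a) and Theorem 1 in case (b).

For sufficiency, set $K_0=\mathbb R^m$ and $L_0=L$ in case (a). Let $V_j$ and $\mathcal B_j$ be the blocks of the standard space $L_0$, and suppose that $(x^k,\Omega_k,\Omega)$ is a violation.

In case (b), $\langle\Omega,G(\bar x)\rangle=\lim_k\langle\Omega_k,G(x^k)\rangle\ge0$. So this number is zero, and $\langle\Omega,G(x)\rangle=0$ for all $x$. By convexity, some feasible $G(x)$ has kernel exactly $K_0$. Hence, in both cases, $\Omega\in\mathbb S(K_0)$ and $\Omega\perp L_0$.

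Write $G(x^k)=\sum_a\xi_a^kP_a^k$, with distinct eigenvalues $\xi_a^k$ and eigenprojectors $P_a^k$. The numbers $\langle\Omega_k,P_a^k\rangle$ are sums of eigenvalues of $\Omega$, and the numbers $\operatorname{tr}(P_a^k|_{V_j})$ are bounded integers. Pass to a subsequence on which all these numbers, and the number of distinct eigenvalues, are constant.

The matrices $N_k=\sum_a\xi_a^1P_a^k$ are bounded, and
$$\langle\Omega_k,N_k\rangle=\langle\Omega_1,G(x^1)\rangle=:c>0.$$
Put $X_k=G(x^k)|_{K_0}$ and $\Lambda_k=\Omega_k|_{K_0}$. These two matrices commute. Moreover, $\Lambda_k\to\Omega$ and $\langle\Lambda_k,N_k\rangle\to c$.

We construct bounded matrices $Y_k\in\bigoplus_j\mathcal B_j$ that have the same compression as $N_k$ to every eigenspace of $X_k$. If $\mathcal B_j$ is full, or if $X_k|_{V_j}$ has a multiple eigenvalue, then $N_k|_{V_j}\in\mathcal B_j$ by Lemma 4, and we use this matrix. Otherwise, $\mathcal B_j$ is exceptional and the eigenframe of $X_k|_{V_j}$ lies in the compact set from the proof of Lemma 4. Condition (ii) then gives a uniformly bounded element of $\mathcal B_j$ with the required diagonal.

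For each $j$, we have $\operatorname{tr}(Y_k|_{V_j})=\operatorname{tr}(N_k|_{V_j})=\operatorname{tr}(X_1|_{V_j})$. Since $L_0$ is standard and contains $X_1$, it contains $Y_k$. As $\Lambda_k$ commutes with $X_k$,
$$\langle\Lambda_k,N_k\rangle=\langle\Lambda_k,Y_k\rangle=\langle\Lambda_k-\Omega,Y_k\rangle\to0,$$
which contradicts $c>0$. □

Combining Corollary 1 with Theorem 4 shows how special Example 2 of [15] is.

**Corollary 2.** *Let $G$ be linear, with irreducible range $L$ that has no hidden identity and contains no negative definite matrix. Then $G(x)\preceq0$ is pseudonormal at the origin if and only if $L$ is the space of all traceless matrices, or $m=3$ and $L$ is the traceless part of an exceptional block.*

**Example 2.** For $\theta>0$, consider
$$G(x)=\begin{pmatrix}2x_1&\theta x_2&\theta x_2\\\theta x_2&x_2-x_1&0\\\theta x_2&0&-x_1-x_2\end{pmatrix}\preceq0.$$
An identity independent of the trace would confine the spectra to a line on an open set. The rational function $(\det G)^2/\|G\|^6$ would then be constant. It is not, since it vanishes at $(0,1)$ but not at $(1,0)$. By Corollary 2 and Lemma 4, the origin is pseudonormal exactly when $\theta>1$.

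The next example shows that the assumption on identities cannot be removed.

**Example 3.** For $n\ge2$, let $G(x)=\begin{pmatrix}0&x^\top\\x&0\end{pmatrix}$, whose eigenvalues are $\pm\|x\|$ and $0$.

(i) *The equality and the inequality are pseudonormal at the origin.* In a violation, $\langle\Omega_k,G(x^k)\rangle/\|x^k\|$ is a positive difference of two eigenvalues of $\Omega$, so it is bounded away from zero. It also equals $\langle\Omega_k-\Omega,G(x^k/\|x^k\|)\rangle$, which tends to zero.

(ii) *The range is not standard.* Only scalar symmetric matrices commute with it, so it is irreducible. It is traceless, but does not contain all traceless matrices. For $n=2$, none of its nonzero elements has a multiple eigenvalue, so it is not the traceless part of an exceptional block.

*Remark* 3. For nonlinear $G$, the same proof shows that pseudonormality makes the linearization standard whenever it has no hidden identity. For an inequality, this applies to its compression to the subspace $K_0$ of Lemma 3. The converse fails for nonlinear data, by Example 3 of [15].

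## 6 Applications to weak constraint qualifications

The results of this section need no assumption on identities.

**Theorem 5.** *If $G(x)\preceq0$ satisfies weak-nondegeneracy at $\bar x$, then $L$ is a direct sum of basic blocks. The converse holds when $G$ is linear and $\bar x=0$. In particular, if $L$ is irreducible and $\dim K\ne3$, then weak-nondegeneracy is equivalent to nondegeneracy.*

*Proof.* Let $r=\dim K$. For an $m\times r$ matrix $U$ with orthonormal columns, put
$$\gamma(U)=\min_{\|\omega\|=1}\big\|DG(\bar x)^*\big(U\operatorname{diag}(\omega)U^\top\big)\big\|.$$
There is $c>0$ such that, for every $x$ near $\bar x$, some choice $U$ of eigenvectors for the $r$ largest eigenvalues of $G(x)$ satisfies $\gamma(U)\ge c$. Otherwise, there would be points $x^k\to\bar x$ at which every choice has $\gamma<1/k$, contradicting Definition 2.

Let $\mathcal U$ be the set of frames of $K$ with $\gamma\ge c$. It is compact and satisfies (ii). Lemma 1, applied along the rays $\bar x+td$, gives (i). Thus $L$ is regular, and Theorem 3 applies.

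Conversely, let $G$ be linear with regular range. Choosing an eigenframe of each $G(x^k)$ in $\mathcal U$ verifies Definition 2 at the origin. The last statement follows because nondegeneracy implies weak-nondegeneracy [1]. □

The restriction $\dim K\ne3$ is necessary. An exceptional block gives an irreducible constraint in three variables that is weakly nondegenerate, whereas nondegeneracy would require six variables.

**Theorem 6.** *Weak-Robinson's condition is equivalent to Robinson's condition.*

*Proof.* Robinson's condition implies the weak version [1]. Suppose that it fails. By Lemma 3(b), the multiplier $\Omega$ of that lemma is nonzero. Take the points $x^k$ in (3).

Every choice of eigenvectors for the $r=\dim K$ largest eigenvalues of $G(x^k)$ diagonalizes $\omega[G(x^k)]$. So, for every limit point $(e_1,\dots,e_r)$, the matrix $\Omega$ is a nontrivial nonnegative combination of the matrices $e_ie_i^\top$. Since $DG(\bar x)^*\Omega=0$, the vectors $DG(\bar x)^*(e_ie_i^\top)$ are positively linearly dependent. □

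## 7 Conclusions

Linearity guarantees pseudonormality in NLP, but for matrix constraints the condition depends on exact algebraic structure. When Robinson's condition fails, it requires a nonzero multiplier that commutes with the linearized active constraint. Under the assumptions of Theorem 2, almost every congruence removes that structure, although it preserves error bounds.

In the absence of hidden eigenvalue identities, the pseudonormal affine constraints can be listed completely. Apart from full blocks and block scalars, only one family of $3\times3$ pencils appears. Block structure and this family also account for every linearization that is weakly nondegenerate without being nondegenerate.

We have not classified spaces with hidden identities, such as the one in Example 3, and we have not treated systems that combine an equality with an inequality. Both are left for future work.
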